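# The Price of Determinism in Stochastic Optimal Control With Time-Consistent Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much is lost by using deterministic policies when an expected cost is minimized under a time-consistent, coherent Markov risk constraint, in a finite Markov decision process with a finite horizon. The lotteries of a randomized controller are assessed separately from the transitions, by a law-invariant coherent risk measure. First, for nonnegative costs, we show that every randomized policy can be replaced by a deterministic one with at most $b$ times the risk and $1/(1-G(1/b))$ times the cost, for any $b>1$. Here $G$ is the Dubins–Savage casino function of the measure applied to lotteries. The factor does not depend on the horizon and cannot be improved, and we compute it for the first-order mean-semideviation. Second, when lotteries are averaged, we bound the gap between the Bellman recursion and its stage-wise convexification by the width of a single nonconvexity times the shadow price. No horizon-independent analogue holds for two constraints. Finally, for stage costs in $[0,1]$ and risk measures given by an oracle, we show that a deterministic policy with cost factor $a$ and risk factor $b$ can be computed in polynomial time, up to an arbitrary additive tolerance, if and only if $1/a+1/b\le1$.

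## I. Introduction

Many control problems require a low average cost while a second quantity, such as damage or delay, is kept within a risk budget. Chow and Pavone [1] formulated such problems with the time-consistent Markov risk measures of [2], and solved them by dynamic programming with the risk threshold as an additional state. Their policies are deterministic, which is attractive when decisions have to be reproduced or certified. As they observe, the resulting Bellman minimization can be large and is generally nonconvex. Allowing the controller to randomize lowers the cost and can restore convexity. It is therefore natural to ask what determinism costs, and whether this cost compounds over time as risk does.

For a risk-neutral constraint the answer is elementary. A randomized policy is then equivalent to a mixture of deterministic ones (see, e.g., [3], [4]). By averaging, one of them is within factors $a$ in cost and $b$ in risk, provided that costs are nonnegative and $1/a+1/b\le1$. This argument is not available for a nested risk constraint, since a randomized policy can outperform the whole convex hull of the deterministic cost–risk pairs (Example III.1).

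Randomization under risk aversion has been studied for static decisions [5] and for unconstrained dynamic problems [6], [7], mainly to decide whether it can help. On the computational side, the scheme of [8] discretizes every coordinate of the threshold function, so its search space is exponential in the number of states. A Lagrangian approach is developed in [9]. McMahan [10], [11] gives polynomial-time approximation schemes for deterministic policies when the constraint can be aggregated recursively, one successor state at a time. General coherent risk measures need not have this structure. To our knowledge, neither a horizon-independent bound on the price of determinism nor a polynomial-time constant-factor algorithm is available in the generality of [1].

The contribution of this paper is threefold. First, for nonnegative costs, we identify the exact worst-case multiplicative price of determinism. It is given by a gambling problem in the sense of Dubins and Savage [12], which we solve for the first-order mean-semideviation. Second, when lotteries are averaged, we prove an additive bound in which the errors of different stages do not accumulate. Third, we turn the multiplicative bound into an algorithm and prove that its factors are optimal in the oracle model.

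Section II collects background material, and Section III states the problem. Section IV contains the two bounds. Section V treats the construction of policies, computation, and an example, and Section VI concludes.

## II. Preliminaries

We first describe the decision model and then the gambling problem used to analyze it.

### A. Markov Decision Processes and Risk Measures

We consider a Markov decision process (MDP) with finite state space $S$, finite nonempty control sets $U(x)\subseteq U$, transition probabilities $Q(\cdot|x,u)$, and horizon $N$. The stage cost is $c(x,u)$, and the constraint cost is $d(x,u)$.

**Definition II.1 (Coherence).** A real-valued map $\sigma$ is *coherent* if it is convex and monotone, and $\sigma(sv+m)=s\sigma(v)+m$ for all constants $s\ge0$ and $m\in\mathbb R$.

A Markov dynamic risk measure is obtained by composing coherent one-step maps $\sigma_k(\cdot|x,u):\mathbb R^S\to\mathbb R$; see [1], [2]. Each of them has the form $\max_{q\in A}q\cdot v$ for a compact convex set $A$ of probability vectors, and its subgradients at $v$ are the maximizers. We do not assume that these maps are law invariant.

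A *lottery* is a random variable with finitely many outcomes, each of positive probability.

**Definition II.2 (Lottery measure).** A *lottery measure* is a coherent map $\tau$ on real-valued lotteries that depends only on their distribution and satisfies $\tau(Z)\ge\mathbb E[Z]$.

Examples are the expectation, the average value at risk, and the first-order mean-semideviation:

$$
\mathrm{AVaR}_\alpha(Z)=\min_t\{t+\mathbb E[(Z-t)_+]/\alpha\},\qquad
\mathrm{MSD}_\lambda(Z)=\mathbb E[Z]+\lambda\,\mathbb E[(Z-\mathbb E[Z])_+],
$$

where $\alpha,\lambda\in(0,1]$.

### B. Casino Functions

Consider a gambler who wants to reach fortune $1$, and who may repeatedly exchange a fortune $z$ for any lottery $Z\ge0$ with $\tau(Z)\le z$.

**Definition II.3 (Casino function).** For $z\ge0$, let $G_0(z)=\mathbf 1\{z\ge1\}$ and

$$
G_{n+1}(z)=\sup\{\mathbb E[G_n(Z)]:\ Z\ge0,\ \tau(Z)\le z\}.
$$

Constant lotteries show that $G_n\le G_{n+1}$. The *casino function* of $\tau$ is $G=\lim_nG_n$.

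The following properties belong to the theory of [12]. We prove them in the present notation.

**Lemma II.4 (Properties of $G$).**

1. $\mathbb E[G(Z)]\le G(\tau(Z))$ for every lottery $Z\ge0$.
2. Let $F:[0,1]\to[0,1]$ be nondecreasing with $F(1)=1$. If $\mathbb E[F(Z)]\le F(\tau(Z))$ for all lotteries with values in $[0,1]$, then $G\le F$ on $[0,1]$.
3. $G$ is nondecreasing, $0\le G(z)\le z$, and $G=1$ on $[1,\infty)$.
4. $G$ is left-continuous on $(0,1)$.

*Proof.* For 1), let $n\to\infty$ in $\mathbb E[G_n(Z)]\le G_{n+1}(\tau(Z))$. For 2), extend $F$ by $1$ on $[1,\infty)$. Truncation at $1$ shows that the hypothesis holds for all $Z\ge0$, so $G_n\le F$ by induction. Property 3) follows from the definition and from 2) with $F(z)=z$.

For 4), suppose first that $\tau(\mathbf 1_A)=1$ for every event $A$ of positive probability. Then $Z\ge 0$ and $\tau(Z)<1$ force $Z<1$, so $G=0$ on $[0,1)$. Otherwise, take an event $A$ of probability $p>0$ with $\gamma=\tau(\mathbf 1_A)<1$. Applying 1) to $\theta+(1-\theta)\mathbf 1_A$, for $\theta\in(0,1)$, gives

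$$
1-G(\theta+(1-\theta)\gamma)\le(1-p)(1-G(\theta)).
$$

Hence $G(\theta)\to1$ as $\theta\uparrow1$. Moreover, $G(\theta z)\ge G(\theta)G_n(z)$ for all $n$. This is clear for $n=0$, and the induction step follows from

$$
G(\theta z)\ge\mathbb E[G(\theta Z)]\ge G(\theta)\,\mathbb E[G_n(Z)]\quad\text{whenever }Z\ge0,\ \tau(Z)\le z .
$$

Thus $G(z)\ge G(\theta z)\ge G(\theta)G(z)$, and 4) follows. ∎

## III. Problem Statement

We define randomized policies recursively. A *tail policy* at stage $k<N$ and state $x$ consists of a lottery with outcomes $\omega$, a control $u_\omega\in U(x)$ for each outcome, and a tail policy at $(k+1,x')$ for each $\omega$ and $x'\in S$. Let $J_{\omega,x'}$ and $R_{\omega,x'}$ be the cost and the risk of these continuations; both vanish at stage $N$. Set

$$
J_\omega=c(x,u_\omega)+\sum_{x'}Q(x'|x,u_\omega)J_{\omega,x'},\qquad
R_\omega=d(x,u_\omega)+\sigma_k(R_{\omega,\cdot}\,|\,x,u_\omega).
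$$

The cost and the risk of the tail policy are

$$
J=\mathbb E[J_\omega],\qquad R=\tau(R_\omega).
$$

A policy is *deterministic* if all its lotteries have one outcome. These are the history-dependent policies of [1], where the following problem is posed.

> **Optimization problem $\mathcal{OPT}$.** Given $x_0\in S$ and $r_0\in\mathbb R$, minimize $J$ over the deterministic policies at $(0,x_0)$, subject to $R\le r_0$.

Let $V_k(x,r)$ be the optimal cost of the tail problem with threshold $r$, and $+\infty$ if that problem is infeasible. Let $V^\tau_k(x,r)$ be the corresponding infimum over randomized policies. Clearly $V^\tau\le V$, and we seek inequalities in the other direction.

From the Bellman equation of [1] we need only the half obtained by concatenating tail policies. If $d(x,u)+\sigma_k(r'|x,u)\le r$ and every $V_{k+1}(x',r'(x'))$ is finite, then

$$
V_k(x,r)\le c(x,u)+\sum_{x'}Q(x'|x,u)\,V_{k+1}(x',r'(x')).\tag{1}
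$$

**Example III.1.** Let $\tau=\mathbb E$. Suppose that the first transition is free, leads to state $1$ or $2$ with equal probabilities, and is assessed by its worst case. In state $i$, the final control has $(c,d)=(1,0)$ or $(0,i)$. Every deterministic policy satisfies $J+R/2\ge1$. Choosing the second control surely in state $1$, and with probability $1/2$ in state $2$, gives $(J,R)=(1/4,1)$. This pair lies outside the convex hull of the deterministic pairs.

**Remark III.2 (Joint assessment).** In [6], one risk measure is applied to the lottery and the transition jointly. If that measure is concave in the distribution, as AVaR is, backward induction shows that the resulting risk is at least our risk with $\tau=\mathbb E$. Our comparisons with $\tau=\mathbb E$ then also bound the gain from such policies. We make no claim about other joint assessments.

## IV. Horizon-Independent Bounds on the Price of Determinism

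We first prove the multiplicative bound and evaluate it. We then turn to the additive bound.

### A. The multiplicative price

**Theorem IV.1 (Exact price of determinism).** Let $\tau$ be a lottery measure with casino function $G$, let $b>1$, and set

$$
a_\tau(b)=\frac1{1-G(1/b)}.
$$

If $c,d\ge0$, then for every randomized policy with cost $J$ and risk $R$ there is a deterministic policy with cost at most $a_\tau(b)J$ and risk at most $bR$. In particular,

$$
V_0(x_0,br_0)\le a_\tau(b)\,V_0^\tau(x_0,r_0).
$$

No smaller factor is valid for all MDPs and horizons, even if all transitions are deterministic.

*Proof.* We show by backward induction that every tail policy at $(k,x)$ satisfies

$$
V_k(x,R/t)\le\frac J{1-G(t)}\qquad\text{for all }t\in(0,1).\tag{2}
$$

This is trivial for $k=N$. Steps (1) and (2) carry out the induction, and Step (3) proves sharpness.

*Step (1): the transition.* Fix an outcome $\omega$ and $s\in(0,1)$, and let $r'(x')=R_{\omega,x'}/s$. Positive homogeneity and $d\ge0$ give

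$$
d(x,u_\omega)+\sigma_k(r'|x,u_\omega)\le R_\omega/s .
$$

By (1), the induction hypothesis, and $c\ge0$,

$$
V_k(x,R_\omega/s)\le\frac{J_\omega}{1-G(s)}.\tag{3}
$$

If $R_\omega=0$, letting $s\downarrow0$ gives $V_k(x,0)\le J_\omega$.

*Step (2): the lottery.* If $R>0$, set $t_\omega=tR_\omega/R$. If $R=0$, every $R_\omega$ vanishes because $\tau\ge\mathbb E$, and we set $t_\omega=0$. In both cases $\mathbb E[t_\omega]\le\tau(t_\omega)\le t$. We claim that, for every $\omega$,

$$
(1-G(t_\omega))\,V_k(x,R/t)\le J_\omega.\tag{4}
$$

For $0<t_\omega<1$ this is (3) with $s=t_\omega$. For $t_\omega=0$ it follows from $V_k(x,R/t)\le V_k(x,0)\le J_\omega$. Some outcome has $t_\omega<1$, so $V_k(x,R/t)$ is finite. Hence (4) also holds for $t_\omega\ge1$, where its left side is zero.

By Lemma II.4, $\mathbb E[G(t_\omega)]\le G(t)$. Taking expectations in (4) proves (2), and $t=1/b$ gives the first claim.

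*Step (3): sharpness.* Consider a chain of $n$ stages, in which each one-step measure evaluates its argument at the unique successor. All costs vanish except at the last stage. There, a *safe* control has $(c,d)=(1,0)$ and a *risky* control has $(c,d)=(0,1)$.

For every $z\ge0$, there are policies with risk at most $z$ and cost arbitrarily close to $1-G_n(z)$. For $n=1$, draw a nearly optimal lottery $Z$ in Definition II.3 and use the risky control exactly when $Z\ge1$. For $n>1$, draw a nearly optimal $Z$ and continue with the policy for $n-1$ stages and threshold $Z$.

If $z<1/b$, a deterministic policy with risk at most $bz$ must use the safe control, so its cost is $1$. Let $n\to\infty$ and then $z\uparrow1/b$. By left-continuity of $G$, the randomized cost tends to $1/a_\tau(b)$. ∎

**Remark IV.2 (Several constraints).** Let $\tau=\mathbb E$, and let there be $m$ nested constraints, with all costs nonnegative. The same proof gives factors $a,b_1,\dots,b_m$ whenever $1/a+\sum_j1/b_j\le1$. One uses a ratio $t_j$ for each constraint and replaces $G(t)$ by $\min\{1,\sum_jt_j\}$.

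### B. Closed forms

Part 1) of the next theorem is, in different language, the solution of the casino that takes a cut [12, Ch. 9], and we include its proof for completeness. We have not seen part 2) elsewhere. It concerns the risk measure of the example in [1], with order $p=1$.

**Theorem IV.3 (Two casino functions).** For $z\in[0,1]$, the following hold.

1. If $\tau=\mathrm{AVaR}_\alpha$, then $G(z)=1-(1-z)^\alpha$. Hence $a_\tau(b)=(b/(b-1))^\alpha$, and in particular $a_{\mathbb E}(b)=b/(b-1)$.
2. If $\tau=\mathrm{MSD}_\lambda$, then

$$
G(z)=\int_0^1\frac{zs^\lambda}{zs^\lambda+1-z}\,ds .
$$

In the second case with $\lambda=1$, this gives $1/a_\tau(b)=(b-1)\ln\frac b{b-1}$.

*Proof.* In each case let $F$ be the proposed function. It is convex and nondecreasing, with $F(0)=0$ and $F(1)=1$. In case 2), this holds because the integrand equals $zw/(1-(1-w)z)$ with $w=s^\lambda\in(0,1]$. Below, $Z$ takes values in $[0,1]$.

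*Case 1).* Choose a minimizer $t\in[0,1]$ in the definition of AVaR. If $t=1$, then $F(\tau(Z))=1$. Otherwise, monotonicity and convexity give

$$
F(Z)\le F(t)+\frac{1-F(t)}{1-t}(Z-t)_+=F(t)+F'(t)\frac{(Z-t)_+}\alpha .
$$

Thus $\mathbb E[F(Z)]\le F(t)+F'(t)(\tau(Z)-t)\le F(\tau(Z))$, and $G\le F$ by Lemma II.4.

Conversely, let $Z$ equal $1$ with probability $\beta\le\alpha$, and $y$ otherwise. Then

$$
1-\tau(Z)=(1-y)(1-\beta/\alpha),\qquad 1-G(\tau(Z))\le(1-\beta)(1-G(y)).
$$

Given $z<1$, iterate this $n$ times from $y=0$, with $\beta=\alpha(1-(1-z)^{1/n})$. We obtain $1-G(z)\le(1-\beta)^n$, and the right side tends to $(1-z)^\alpha$.

*Case 2).* The integrand $\phi(z,s)$ satisfies $z(1-z)\partial_z\phi=\phi(1-\phi)$ and $s\,\partial_s\phi=\lambda\phi(1-\phi)$. Integration by parts in $s$ therefore gives

$$
\lambda z(1-z)F'(z)=z-F(z),\qquad0<z<1.\tag{5}
$$

Let $m=\mathbb E[Z]$ and $D=\mathbb E[(Z-m)_+]=\mathbb E[(m-Z)_+]$. We may assume $0<m<1$, since otherwise $Z$ is constant. Bounding $F$ by its chords on $[0,m]$ and $[m,1]$, and using (5), we get

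$$
\mathbb E[F(Z)]\le F(m)+D\Big(\frac{1-F(m)}{1-m}-\frac{F(m)}m\Big)=F(m)+\lambda DF'(m)\le F(m+\lambda D).
$$

Since $\tau(Z)=m+\lambda D$, it follows that $G\le F$.

Conversely, for small $D>0$, let $Z$ equal $0$ with probability $D/m$, equal $1$ with probability $D/(1-m)$, and equal $m$ otherwise. Then $\tau(Z)=m+\lambda D$, and Lemma II.4 gives

$$
G(m+\lambda D)\ge G(m)+D\,\frac{m-G(m)}{m(1-m)} .
$$

The monotone function $G$ thus satisfies $\lambda m(1-m)G'(m)\ge m-G(m)$ almost everywhere. Put $h(m)=(m/(1-m))^{1/\lambda}$. By this inequality and (5),

$$
(hG)'\ge mh'=(hF)'\quad\text{almost everywhere.}
$$

Since $hG$ is nondecreasing and vanishes at $0$, we conclude that $h(z)G(z)\ge\int_0^z(hG)'\ge h(z)F(z)$ for $0<z<1$. ∎

### C. The additive price

In this subsection $\tau=\mathbb E$, and the costs may have either sign. Let $\underline R_k(x)$ be the least risk of a deterministic tail policy. Starting from $\tilde V_N=V_N$, define

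$$
W_k(x,r)=\min\Big\{c(x,u)+\sum_{x'}Q(x'|x,u)\tilde V_{k+1}(x',r'(x'))\Big\},\tag{6}
$$

where the minimum is over $u\in U(x)$ and $r'\ge\underline R_{k+1}$ with $d(x,u)+\sigma_k(r'|x,u)\le r$. Let $\tilde V_k(x,\cdot)$ be the convex envelope of $W_k(x,\cdot)$. This is the recursion of [1], convexified at every stage. For fixed $u$, (6) is a convex program.

By induction, $W_k(x,\cdot)$ and $\tilde V_k(x,\cdot)$ are nonincreasing and lower semicontinuous. They are finite exactly on $[\underline R_k(x),\infty)$ and constant beyond $(N-k)\max d$. Indeed, $r'$ can be truncated to a compact box, so the minimum in (6) is attained and is lower semicontinuous in $r$. The envelope can then be computed on a compact interval, and each of its finite values is attained by a mixture of at most two points.

Using these mixtures as lotteries shows that $V^{\mathbb E}\le\tilde V$. Conversely, every tail policy satisfies $J_\omega\ge W_k(x,R_\omega)$ by induction, and hence $J\ge\tilde V_k(x,R)$ by Jensen's inequality. Therefore $\tilde V=V^{\mathbb E}$.

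We call $\mu\ge0$ a *shadow price* at $(k,x,r)$ if $r$ minimizes $s\mapsto\tilde V_k(x,s)+\mu s$. One exists whenever $r>\underline R_k(x)$.

**Theorem IV.4 (Convexification errors do not accumulate).** Let $\Delta>0$ bound the length of every open interval on which $W_k(x,\cdot)>\tilde V_k(x,\cdot)$, for all $k<N$ and $x\in S$. Then, for every feasible threshold $r$,

$$
V_0(x,r+\Delta)\le\tilde V_0(x,r),\tag{7}
$$

and, for every shadow price $\mu$ at $(0,x,r)$,

$$
0\le V_0(x,r)-\tilde V_0(x,r)\le\mu\Delta.\tag{8}
$$

If $Q(\cdot|x,u)$ and $\sigma_k(\cdot|x,u)$ do not depend on $u$, the hypothesis holds for every positive $\Delta\ge\max_{x,u,u'}|d(x,u)-d(x,u')|$, whatever the horizon.

The estimate resembles the Shapley–Folkman bounds for separable programs [13], although the constraint here is not separable. The proof propagates a multiplier along the history, as in recursive contracts [14], together with a rounding error.

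*Proof.* We show by backward induction that, if $\mu$ is a shadow price at $(k,x,r)$, then

$$
V_k(x,r+e)\le\tilde V_k(x,r)+\mu(\Delta-e)\qquad\text{for all }e\in[0,\Delta].\tag{9}
$$

This is trivial for $k=N$. For $k<N$, we drop the arguments $k,x$ from $W$ and $\tilde V$, and put $L=\tilde V(r)+\mu r$ and $M=r+e$.

*Step (1): removing the lottery.* We have $W(s)+\mu s\ge L$ for all $s$. The set $C$ on which equality holds is closed, by lower semicontinuity. Since the envelope at $r$ is attained by a mixture, $r$ lies in the convex hull of $C$.

If $r\in C$, let $s=r$. Otherwise, let $s_1<r<s_2$ be the neighboring points of $C$. Between them, $\tilde V(y)+\mu y=L<W(y)+\mu y$, so $s_2-s_1\le\Delta$. Let $s=s_2$ if $M\ge s_2$, and $s=s_1$ otherwise. In all cases $s\in C$ and $e':=M-s\in[0,\Delta]$. Moreover,

$$
W(s)+\mu(\Delta-e')=L+\mu(\Delta-M)=\tilde V(r)+\mu(\Delta-e).\tag{10}
$$

*Step (2): splitting the shadow price.* Let $(u,r')$ attain $W(s)$, and write $c,d,Q,\sigma$ for the data at $(k,x,u)$. For $v\ge\underline R_{k+1}$, define

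$$
\Psi(v)=c+\sum_{x'}Q(x')\tilde V_{k+1}(x',v(x'))+\mu(d+\sigma(v)).
$$

With $y=d+\sigma(v)$, we have $\Psi(v)\ge W(y)+\mu y\ge L$. On the other hand, $\Psi(r')\le W(s)+\mu s=L$. Hence $r'$ minimizes the convex function $\Psi$.

Since $\sigma$ is finite everywhere, the subdifferential of this sum is the sum of the subdifferentials [15, Thm. 23.8]. There is therefore a probability vector $q\in\partial\sigma(r')$ such that $r'$ remains a minimizer when $\sigma(v)$ is replaced by $q\cdot v$. The resulting problem separates over the coordinates. Consequently, whenever $Q(x')>0$, the number $\mu(x')=\mu q(x')/Q(x')$ is a shadow price at $(k+1,x',r'(x'))$, and

$$
\sum_{x':\,Q(x')>0}Q(x')\mu(x')\le\mu .
$$

*Step (3): passing on the error.* The thresholds $r'(x')+e'$ are feasible, and $d+\sigma(r'+e')\le s+e'=M$. By (1) and the induction hypothesis,

$$
V_k(x,M)\le c+\sum_{x':\,Q(x')>0}Q(x')\big[\tilde V_{k+1}(x',r'(x'))+\mu(x')(\Delta-e')\big]\le W(s)+\mu(\Delta-e').
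$$

Together with (10), this proves (9).

Taking $e=0$ gives (8). For (7), apply (8) at $r+\Delta$, with a shadow price $\mu$ at that point. By the definition of a shadow price, $\tilde V_0(x,r+\Delta)+\mu\Delta\le\tilde V_0(x,r)$.

*Step (4): uncontrolled transitions.* In this case $W(r)=\min_u\{c(x,u)+H(r-d(x,u))\}$ for one convex function $H$. Suppose that $W>\tilde V$ on an open interval. Choose a point $r$ in it and a shadow price $\mu$ at $r$. The interval is contained in the gap $(s_1,s_2)$ of the set $C$ from Step (1).

Now $C$ is the union of the sets $d(x,u)+I$ over the minimizers $u$ of $c(x,u)+\mu d(x,u)$, where $I$ is the interval of minimizers of $H(y)+\mu y$. Write $s_i=d(x,u_i)+y_i$ accordingly. If $y_2>y_1$, then $C$ contains points immediately to the right of $s_1$, which is impossible. Hence $s_2-s_1\le d(x,u_2)-d(x,u_1)$. ∎

Both bounds are sharp already for one stage, with controls $(c,d)=(1,0)$ and $(0,\Delta)$. There $V_0=1$ and $\tilde V_0=1-r/\Delta$ on $[0,\Delta)$.

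In contrast with Remark IV.2, the additive bound is special to one constraint. We show this by a potential argument of the kind used in balancing games [16].

**Proposition IV.5 (Two constraints).** Let $\tau=\mathbb E$ and $N=n^2$. There is an MDP with $2n+1$ states, uncontrolled transitions, worst-case one-step measures, and two constraint costs in $[0,2]$, with the following property. A randomized policy has both risks equal to $N$, whereas every deterministic policy has a risk of at least $N+\sqrt N/4$ in one of the two constraints.

*Proof.* Take $S=\{-n,\dots,n\}$, $x_0=0$, uniform transitions, and controls $u=\pm1$. With $p_x=\frac12+\frac x{2n}$, let

$$
d^1(x,u)=1+u(1-p_x),\qquad d^2(x,u)=1-up_x .
$$

Choosing each control by a fair coin makes both risks equal to $N$.

For a deterministic policy, each risk is the largest total over all paths. Let $e_j$ be the running sum of $d^j-1$. Then $y=e_1-e_2$ is the running sum of the controls. Follow the path whose state equals $y$ for as long as $|y|<n$. Along it, $\Phi=e_2+y/2+y^2/(4n)$ increases by exactly $1/(4n)$ per stage, and

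$$
\max(e_1,e_2)=\Phi+|y|/2-y^2/(4n).
$$

If $|y|$ never reaches $n$, the final maximum is at least $N/(4n)=n/4$. If it does, the maximum is at least $n/4$ at that moment. We then let the path remain in the corresponding state $\pm n$, where that larger sum no longer changes. ∎

## V. Discussion

We now make the rounding explicit, determine what can be computed efficiently, and return to the example of [1].

### A. Construction of deterministic policies

Assume $c\ge0$ and $d>0$. The proof of Theorem IV.1 then gives an online rule, in the spirit of the method of pessimistic estimators [17]. The controller stores the current tail of the randomized policy and a number $t$, initially $1/b$. At each stage it proceeds as follows.

1. Compute $t_\omega=tR_\omega/R$ for each outcome $\omega$.
2. Among the outcomes with $t_\omega<1$, select one that minimizes $J_\omega/(1-G(t_\omega))$.
3. Apply $u_\omega$, set $t\leftarrow t_\omega$, and move to the continuation for the observed state.

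Let $\kappa$ be the minimum in item 2. Then $J_\omega\ge\kappa(1-G(t_\omega))$ for every outcome, and averaging gives $\kappa\le J/(1-G(t))$. Combining this with the calculation leading to (3) shows, by backward induction, that the rule started from $t$ has risk at most $R/t$ and cost at most $J/(1-G(t))$.

### B. Computational issues

We assume that the one-step measures are given by an *oracle*. On input $(k,x,u,v)$, it returns $\sigma_k(v|x,u)$ and a maximizing probability vector. Running time counts oracle calls and arithmetic operations.

For a feasible instance of $\mathcal{OPT}$, we call a deterministic policy an *$(a,b,\varepsilon)$-solution* if

$$
J\le a\,(V_0(x_0,r_0)+\varepsilon),\qquad R\le b\,(r_0+\varepsilon).
$$

**Theorem V.1 (Optimal approximation factors).** Let $a,b\ge1$, and let the stage costs $c,d$ take values in $[0,1]$.

1. If $1/a+1/b\le1$, then for every $\varepsilon\in(0,1)$ an $(a,b,\varepsilon)$-solution can be computed and executed in time polynomial in $|S|$, $|U|$, $N$, and $1/\varepsilon$.
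2. If $1/a+1/b>1$, there is $\varepsilon>0$ with the following property. Every algorithm, possibly randomized, that finds an $(a,b,\varepsilon)$-solution with probability at least $2/3$ needs $e^{\Omega(|S|)}$ oracle calls in the worst case. This holds already for $N=2$ and $|U|=2$.

In part 2), any calls needed to read off the returned policy's controls at all states are counted.

*Proof of 1).* Let $\tau=\mathbb E$ and $\delta=\varepsilon/(3N)$. Replace $d$ by $d+\delta$. This makes $d$ positive and raises every initial risk by exactly $N\delta$. All costs and risks now lie in $[0,2N]$.

We construct lists $P_k(x)$ of *plans*. The list $P_N(x)$ contains only the empty plan. For $k<N$, a plan consists of a control $u$ and a family $w=(w_{x'})$ of probability vectors on the lists $P_{k+1}(x')$. Its cost $J(u,w)$ is affine in $w$, and its risk $R(u,w)$ is convex in $w$. A lottery over $P_k(x)$ is a randomized tail policy.

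For each $u$ and each point $g$ of the grid $(\delta\mathbb Z)^2\cap[0,2N+\delta]^2$, minimize

$$
f(w)=\max\{J(u,w)-g_1,\ R(u,w)-g_2\}
$$

to accuracy $\delta$. Store the resulting plan in $P_k(x)$, with its cost and risk. Each list has $O(|U|N^2/\delta^2)$ entries.

The domain of $f$ is thus a product of simplices of polynomial dimension. One oracle call gives a subgradient of $f$, with entries bounded by $2N$. The projected subgradient method reaches accuracy $\delta$ in $O((D\Lambda/\delta)^2)$ iterations on a domain of diameter $D$ with subgradient norms at most $\Lambda$ [18]. The construction therefore takes polynomial time.

We claim that, for every tail policy at $(k,x)$, some lottery over $P_k(x)$ has cost and risk larger by at most $2(N-k)\delta$. Assume this at stage $k+1$, and fix an outcome $\omega$. Replace its continuations by the corresponding lotteries $w$. By monotonicity and translation invariance, both values increase by at most $2(N-k-1)\delta$. Round the new pair of values up to a grid point $g$, so that $f(w)\le0$. The plan stored for $(u_\omega,g)$ then loses at most a further $2\delta$ in each coordinate. Averaging over $\omega$ proves the claim.

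Applied to an optimal deterministic policy, the claim yields a lottery over $P_0(x_0)$ with risk at most $r_0+3N\delta=r_0+\varepsilon$ and cost at most $V_0(x_0,r_0)+\varepsilon$. The cheapest lottery meeting this risk bound can be taken to use at most two plans, so it can be found by examining pairs. We apply the rule of Section V-A to it, with $G(t)=\min\{t,1\}$. Since $b/(b-1)\le a$, and restoring $d$ only lowers the risk, the result is an $(a,b,\varepsilon)$-solution.

*Proof of 2).* We hide a random set in the oracle, as in lower bounds for submodular optimization [19]. Choose $\theta\in(1-1/a,\,1/b)$, and then $\varepsilon>0$ so small that

$$
b(\theta+2\varepsilon)<1,\qquad a(1-\theta+2\varepsilon)\le1-\varepsilon.\tag{11}
$$

From $x_0$, the process moves at no cost to a uniformly distributed state in $\{1,\dots,n\}$. There the controller chooses between the safe control $(c,d)=(1,0)$ and the risky control $(0,1)$. The last-stage measure is the expectation, and $r_0=\theta+\varepsilon$. A deterministic policy is identified with its set $B$ of risky states.

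Let $A$ be the set of probability vectors on $\{1,\dots,n\}$ whose entries are at most $1/(\varepsilon n)$. Let the random set $H$ contain each state independently with probability $\theta$, and put

$$
A_H=\{q\in A:\ q(H)\le\theta+\varepsilon\}.
$$

The first-stage measure is $\max_{q\in A_H}q\cdot v$; if $A_H$ is empty, we use $A$ instead. Fix an oracle for $A$. The oracle for $A_H$ gives the same answer whenever the maximizer returned for $A$ belongs to $A_H$. This is a correct answer because $A_H\subseteq A$.

Every fixed $q\in A$ satisfies $\sum_iq_i^2\le1/(\varepsilon n)$. By Hoeffding's inequality [20], each of the events $q(H)>\theta+\varepsilon$ and $q(H)<\theta-\varepsilon$ has probability at most

$$
\exp\Big(-2\varepsilon^2\Big/\sum_iq_i^2\Big)\le e^{-2\varepsilon^3n}.
$$

Consider an algorithm that makes at most $T$ calls. Fix its random choices and run it with the oracle for $A$. It receives at most $T$ vectors and returns a set $B$, none of which depends on $H$. Add to these vectors the uniform distribution on $\{1,\dots,n\}$ and, if $|B|\ge\varepsilon n$, the uniform distribution on $B$. All of them belong to $A$. With probability at least $1-(T+3)e^{-2\varepsilon^3n}$, they all belong to $A_H$ and $|H|\ge(\theta-\varepsilon)n$.

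On this event, the algorithm returns the same set $B$ when run with the oracle for $A_H$. The policy $H$ is feasible, so $V_0(x_0,r_0)\le1-\theta+\varepsilon$. If $|B|\ge\varepsilon n$, the risk of $B$ is $1$. Otherwise its cost exceeds $1-\varepsilon$. By (11), $B$ is not an $(a,b,\varepsilon)$-solution in either case. Averaging over the algorithm's random choices gives $T+3\ge\frac23e^{2\varepsilon^3n}$. ∎

The hard risk measures are admissible in [1], but they need not be law invariant. Part 2) does not exclude better factors for particular families of risk measures.

### C. System maintenance example

Consider the two-stage maintenance problem of [1], started in the normal state. Suppose that maintenance always succeeds ($q=1$ in the notation of [1]). Maintaining the system then has cost $c_2>0$ and risk $0$, while doing nothing has cost $0$ and some risk $K>0$. For $r_0=K/2$, a deterministic controller has to maintain, and pays $c_2$.

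Let $\tau=\mathrm{MSD}_1$. A single lottery that skips maintenance with probability $p$ has risk $K(2p-p^2)$. The best such lottery costs $c_2/\sqrt2\approx0.707\,c_2$.

Now let $n$ idle stages precede the decision. By Step (3) of the proof of Theorem IV.1 and by Theorem IV.3, the cost can be brought arbitrarily close to

$$
c_2(1-G(1/2))=c_2\ln2\approx0.693\,c_2
$$

as $n\to\infty$. Theorem IV.1, with $b\uparrow2$, shows that it cannot be lower. With idle stages added, this elementary example therefore approaches the largest gain from randomization that Theorem IV.1 allows in any MDP.

## VI. Conclusions

We have shown that, under one time-consistent coherent risk constraint, the loss from using deterministic policies does not compound over time when lotteries are assessed separately from transitions. For nonnegative costs, positive homogeneity gives an exact multiplicative bound in terms of a casino function. When lotteries are averaged, translation invariance gives an additive bound, and convex programming followed by rounding attains the best factors available in the oracle model.

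Several questions remain open. First, we do not know the casino function of the mean-semideviation of order $p>1$. Second, it would be useful to bound the width $\Delta$ in Theorem IV.4 under mixing conditions on controlled transitions. Finally, the exact price of determinism under the joint assessment of Remark III.2 remains to be found.
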